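# Pareto Regret That Survives the Removal of Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-objective generalized linear bandits when some objectives may later be discarded. Pareto regret offers no protection against this, because a single objective can justify an arm that is poor in all the others. We ask for small Pareto regret after the removal of any $k$ of the $m$ objectives. The answer depends on the dimension $d$ and on the *depth* of the instance, the largest number of removals that some arm always survives. Depth at least $k$ is necessary for sublinear regret. For logit rewards, fixed $m$, horizon $T\ge d^2$ and depth at least $s\ge k$, we prove that the minimax regret is $\tilde\Theta(d^{2-2\alpha}T^\alpha)$. Here $\alpha=1/(2-2^{-\lfloor s/k\rfloor})$ if $d\ge2$ and $2s+2-k\le m\le(d+1)k$, and $\alpha=1/2$ otherwise. The exponents $2/3,4/7,8/15,\dots$ of batched bandits thus arise for a fully adaptive learner. The upper bounds hold for all links that satisfy the standard boundedness and slope assumptions.

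## 1 Introduction

In multi-objective bandits, each pull returns a vector of rewards, and the learner is charged for the distance of its arm from the Pareto front [Drugan and Nowé, 2013]. Lu et al. [2019] introduced multi-objective generalized linear bandits (MOGLB), where the arms are vectors $x\in\mathbb R^d$ and
$$\mathbb E[y^i\mid x]=\mu_i(\theta_i^\top x),\qquad i=1,\dots,m.$$
They obtained $\tilde O(d\sqrt T)$ Pareto regret by sampling uniformly from an optimistic estimate of the front.

This guarantee is tied to the exact list of objectives. Take the arms $\pm1$, with $\theta_1=-1$ and $\theta_2=\dots=\theta_m=1$. Both arms are Pareto optimal, so uniform sampling has no regret. If the first objective is dropped, the same plays have linear regret. Lists of objectives are often provisional, as a metric may be retired or found to measure the wrong thing. It is therefore natural to ask: *how small can the Pareto regret be if it must survive the removal of any $k$ objectives?*

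The difficulty is that being better in all but $k$ objectives is not transitive. To rule out an arm, the learner may have to measure a challenger that is itself known to be bad. Optimizing a single objective, which suffices for ordinary Pareto regret, no longer works.

We answer the question for every $d$, $m$, $k$ and depth $s\ge k$, up to logarithmic factors and constants depending on $m$. The upper bounds hold under the assumptions of Lu et al., and the lower bounds hold for logit rewards with $T\ge d^2$.

- If $m>(d+1)k$, the $\tilde O(d\sqrt T)$ bound can be had for all $\binom mk$ reduced lists at once, on every instance.
- If $m\le 2s+1-k$ or $d=1$, the rate is again $d\sqrt T$.
- In every other case the rate is $d^{2-2\alpha}T^\alpha$, where $\alpha=1/(2-2^{-j})$ and $j=\lfloor s/k\rfloor$.

The last rate comes from a ladder of challengers. Showing that an arm nearly survives $2k$ removals also shows that its challengers nearly survive $k$ removals, which makes them cheap to measure more accurately. Depth $jk$ allows $j$ such stages, and we prove that no learner can do better. We know of no earlier study of this form of regret.

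## 2 Related Work

We review work on multi-objective bandits, on dominance by most objectives, and on intermediate regret exponents.

### 2.1 Multi-Objective Bandits

The closest work is Lu et al. [2019], whose model and estimator we use. Xu and Klabjan [2023] and Guan and Xu [2026] relate Pareto regret to the regret of individual objectives. Park et al. [2025] and Ann and Oh [2026] strengthen the criterion by allowing mixtures of arms to dominate, and obtain $\sqrt T$ rates. Ararat and Tekin [2023] study identification under orders given by convex cones. All these dominance relations are transitive.

### 2.2 Dominance by Most Objectives

With known rewards, our zero-gap arms form the core of a supermajority rule. They are close to the $k$-dominant skyline of Chan et al. [2006]. The existence threshold $m>(d+1)k$ is classical [Greenberg, 1979], and for linear objectives it is the centerpoint theorem [Rado, 1946]. The intersection of convex hulls in our first algorithm is the safe area of Byzantine vector agreement [Mendes and Herlihy, 2013]. Our contribution is the cost of learning on both sides of this threshold.

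### 2.3 Intermediate Regret Exponents

Costly information leads to $T^{2/3}$ regret in partial monitoring [Bartók et al., 2014]. The exponents $1/(2-2^{-j})$ are known from bandits with $j+1$ batches [Perchet et al., 2016; Gao et al., 2019]. We borrow their schedule of sample sizes, and the idea of using one hard instance per scale. For the dependence on $d$ we use the moment-matching priors of Lepski et al. [1999] and Cai and Low [2011]. Such priors were applied to adaptive value estimation in linear bandits in [arXiv:2612.11476].

## 3 Robust Pareto Regret

This section gives the notation, the model, the algorithms and their guarantees.

### 3.1 Notation

Superscripts denote components, $[m]=\{1,\dots,m\}$, and $\|x\|_Z=\sqrt{x^\top Zx}$. The indicator vector of $G\subseteq[m]$ is $e_G$, and $\mathbf 1=e_{[m]}$. For $v\in\mathbb R^m$ and $0\le r<m$, let
$$Q_r(v)=\max_{|S|=m-r}\ \min_{i\in S}v^i,$$
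which is the $(r+1)$-th smallest entry of $v$. We write $\alpha_j=1/(2-2^{-j})$.

### 3.2 Learning Model

**Problem Formulation.** In round $t\le T$ the learner pulls an arm $x_t$ from a known set $\mathcal X\subset\mathbb R^d$. It observes $y_t\in\mathbb R^m$, where $y_t^i$ has conditional mean $\mu_i(\theta_i^\top x_t)$. The links $\mu_i$ are known and the $\theta_i$ are not. We call $u(x)=(\theta_i^\top x)_{i\in[m]}$ the *score* of $x$.

**Assumption 1.** $\mathcal X$ is a compact subset of the unit ball, and $\|\theta_i\|\le D$.

**Assumption 2.** On $[-D,D]$, each $\mu_i$ is continuously differentiable, with $0<\kappa\le\mu_i'\le L$ and $|\mu_i|\le U$. Also $|y_t^i|\le R$.

The *logit model* is the case $D=1$, $\mu_i(z)=1/(1+e^{-z})$, with conditionally independent Bernoulli rewards.

**Performance Metric.** The Pareto suboptimality gap computed from the objectives in $S$ is
$$\Delta_S x=\max_{x'\in\mathcal X}\min_{i\in S}\big(\mu_i(\theta_i^\top x')-\mu_i(\theta_i^\top x)\big).$$

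**Definition 1 (Robust Pareto regret).** Let $\Delta_kx=\max_{|S|=m-k}\Delta_Sx$ and $PR_k(T)=\sum_{t=1}^T\Delta_kx_t$.

The usual Pareto regret is $PR_0$, and $PR_k$ is nondecreasing in $k$.

**Definition 2 (Depth).** An instance has depth at least $s$ if some arm $x^\star$ has $\Delta_sx^\star=0$. Equivalently, each arm is no better than $x^\star$ in at least $s+1$ objectives.

If the depth is below $k$, then $\min_x\Delta_kx>0$ by compactness, and every learner has linear regret. We therefore take $1\le k\le s<m$.

### 3.3 Algorithms

All three algorithms use the online Newton estimator of Lu et al. [2019]. Put $\lambda=\max(1,\kappa/2)$, $Z_t=\lambda I+\frac\kappa2\sum_{r<t}x_rx_r^\top$, $\hat\theta_{1,i}=0$, and
$$\hat\theta_{t+1,i}=\arg\min_{\|\theta\|\le D}\ \tfrac12\|\theta-\hat\theta_{t,i}\|^2_{Z_{t+1}}+\big(\mu_i(\hat\theta_{t,i}^\top x_t)-y_t^i\big)\theta^\top x_t .$$
Let $\hat u_t(x)=(\hat\theta_{t,i}^\top x)_i$. With $\Lambda=d\log(1+\frac{\kappa T}{2\lambda d})$, define
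$$\gamma=\frac{(R+U)^2}{\kappa}\Big(16\log\frac{m\sqrt{1+4D^2T}}{\delta}+2\Lambda\Big)+\lambda D^2+\frac\kappa2,$$
$$w_t(x)=\sqrt\gamma\,\|x\|_{Z_t^{-1}},\qquad H=\frac{4\gamma\Lambda}{\kappa}=\tilde O(d^2).$$

The first algorithm exploits the fact that all objectives share the matrix $Z_t$. The second compares only plausible winners.

**Algorithm 1 (Centerpoint UCB).** In round $t$:

1. Choose $v_t\in\bigcap_{|S|=m-k}\operatorname{conv}\{\hat\theta_{t,i}:i\in S\}$.
2. Pull an arm maximizing $v_t^\top x+w_t(x)$.

**Algorithm 2 (Widest candidate).** In round $t$:

1. Let $\mathcal O_t=\{x\in\mathcal X: Q_s(\hat u_t(x'-x))\le w_t(x)+w_t(x')\ \ \forall x'\in\mathcal X\}$.
2. Pull an arm of $\mathcal O_t$ maximizing $w_t$.

The third algorithm keeps a set $\mathcal A_\ell$ of candidates and a larger set $\mathcal Y_\ell$ of challengers.

**Algorithm 3 (Ladder with $j$ stages).** Put $\rho=(TD^2/H)^{\alpha_j}$, $\epsilon_\ell=D\rho^{-1+2^{\ell-j-1}}$ and $\mathcal A_j=\mathcal Y_j=\mathcal X$. For $\ell=j,\dots,1$:

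1. While some $x\in\mathcal Y_\ell$ has $w_t(x)>\epsilon_\ell$, pull it. Let $\hat u$ be the resulting estimate.
2. Set $\mathcal A_{\ell-1}=\{x\in\mathcal A_\ell: Q_{\ell k}(\hat u(x'-x))\le2\epsilon_\ell\ \ \forall x'\in\mathcal Y_\ell\}$.
3. Set $\mathcal Y_{\ell-1}=\{x'\in\mathcal Y_\ell: Q_{(\ell-1)k}(\hat u(x'-x))\ge-2\epsilon_\ell\text{ for some }x\in\mathcal A_{\ell-1}\}$.

Afterwards, pull any arm of $\mathcal A_0$ in each remaining round.

Every algorithm stops after $T$ rounds, and plays arbitrarily if it must choose from an empty set.

### 3.4 Theoretical Guarantees

We begin with the upper bounds, which allow any dependence between the objectives.

**Theorem 1.** *Under Assumptions 1 and 2, each of the following holds with probability at least $1-\delta$.*

*(i) If $m>(d+1)k$, Algorithm 1 is well defined and $PR_k(T)\le2L\sqrt{HT}$.*

*(ii) If the depth is at least $s\ge k$, and $m\le2s+1-k$ or $d=1$, Algorithm 2 has $PR_k(T)\le4L\sqrt{HT}$.*

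*(iii) If the depth is at least $jk$, where $j\ge1$, Algorithm 3 has*
$$PR_k(T)\le 8L(j+1)\,\frac HD\Big(\frac{TD^2}{H}\Big)^{\alpha_j}.$$

These bounds are tight together. Let $M_T(d,m,k,s)$ be the minimax value of $\mathbb E\,PR_k(T)$ in the logit model, over all arm sets and instances of depth at least $s$.

**Theorem 2.** *Let $1\le k\le s<m$ and $T\ge\max(d^2,2)$. Put $\alpha=\alpha_{\lfloor s/k\rfloor}$ if*
$$d\ge2\quad\text{and}\quad 2s+2-k\le m\le(d+1)k,\tag{1}$$
*and $\alpha=1/2$ otherwise. There are $c_m,C_m>0$, depending only on $m$, such that*
$$\frac{c_m}{\log(2d)}\,d^{2-2\alpha}T^\alpha\ \le\ M_T(d,m,k,s)\ \le\ C_m\,d^{2-2\alpha}T^\alpha\log T .$$

**Remark.** Take eight objectives and one removal. For $d\le6$ the exponent is $1/2$. For $d\ge7$ it is $2/3$, $4/7$ and $8/15$ when $s=1,2,3$, and $1/2$ when $s\ge4$.

Definition 1 lets the removed set vary from round to round. However,
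$$\max_S\sum_t\Delta_Sx_t\le PR_k(T)\le\sum_S\sum_t\Delta_Sx_t,$$
where $S$ ranges over sets of size $m-k$. So Theorem 2 also holds when a single removed set is fixed in advance and hidden from the learner.

## 4 Analysis

It is convenient to work with scores. Let $g_r(x)=\max_{x'\in\mathcal X}Q_r(u(x'-x))\ge0$. Assumption 2 gives
$$\kappa\, g_r(x)\le\Delta_rx\le L\,g_r(x).\tag{2}$$
The function $Q_r(v)$ is nondecreasing in $r$ and in each entry, and $Q_r(v+c\mathbf 1)=Q_r(v)+c$. Intersecting two maximizing sets shows that
$$Q_{r+r'}(v+v')\ge Q_r(v)+Q_{r'}(v')\qquad(r+r'<m).\tag{3}$$

### 4.1 Proof of Theorem 1

We use the following consequence of Theorem 1 and Corollary 1 of Lu et al. [2019] and Lemma 11 of Abbasi-Yadkori et al. [2011].

**Lemma 1.** *For any learner, $\sum_{t\le T}w_t(x_t)^2\le H$. With probability at least $1-\delta$, we have $\|\hat u_t(x)-u(x)\|_\infty\le w_t(x)$ for all $x\in\mathcal X$ and $t\le T$.*

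We work on this event. By the Cauchy–Schwarz inequality, $\sum_tw_t(x_t)\le\sqrt{HT}$.

**Part (i).** Any $d+1$ sets of size $m-k$ share an index, so $v_t$ exists by Helly's theorem. Fix $S$ with $|S|=m-k$, and write $v_t=\sum_{i\in S}\pi_i\hat\theta_{t,i}$ as a convex combination. For every arm $x'$,
$$\min_{i\in S}\theta_i^\top(x'-x_t)\le\sum_{i\in S}\pi_i\theta_i^\top(x'-x_t)\le v_t^\top x'+w_t(x')-v_t^\top x_t+w_t(x_t)\le2w_t(x_t).$$
Hence $g_k(x_t)\le2w_t(x_t)$. Summing and applying (2) proves the claim.

**Part (ii).** Since $g_s(x^\star)=0$, we have $x^\star\in\mathcal O_t$, and so $w_t(x^\star)\le w_t(x_t)$. Since $x_t\in\mathcal O_t$,
$$Q_s(u(x^\star-x_t))\le2w_t(x_t)+2w_t(x^\star)\le4w_t(x_t).\tag{4}$$

Suppose $m\le2s+1-k$, and fix an arm $x'$. At least $s+1$ entries of $u(x^\star-x_t)$ are at most $4w_t(x_t)$, and at least $s+1$ entries of $u(x'-x^\star)$ are nonpositive. These two index sets share at least $2s+2-m\ge k+1$ elements. Thus $g_k(x_t)\le4w_t(x_t)$.

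Suppose instead that $d=1$ and that $g_k(x_t)>0$ is attained at $x'$. By symmetry let $x'>x_t$. Then $Q_k((\theta_i)_i)>0$, so $g_k(x^\star)=0$ forces $x^\star=\max\mathcal X$. Therefore $g_k(x_t)\le Q_k(u(x^\star-x_t))\le4w_t(x_t)$ by (4). Summing finishes both cases.

**Part (iii).** We show by downward induction on $\ell$ that

- (I1) $x^\star\in\mathcal A_\ell$;
- (I2) $\mathcal Y_\ell$ contains every arm $x'$ such that $Q_{\ell k}(u(x'-x))\ge0$ for some $x\in\mathcal A_\ell$.

Both hold for $\ell=j$. Assume them for $\ell$. Taking $x'=x$ in (I2) gives $\mathcal A_\ell\subseteq\mathcal Y_\ell$. So every difference in Steps 2 and 3 is estimated within $2\epsilon_\ell$ in each entry. As $g_{\ell k}(x^\star)=0$, the arm $x^\star$ passes Step 2. If $x\in\mathcal A_{\ell-1}$ and $Q_{(\ell-1)k}(u(x'-x))\ge0$, then $x'\in\mathcal Y_\ell$ by (I2) and monotonicity, and $x'$ passes Step 3. This completes the induction.

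Every $x\in\mathcal A_{\ell-1}$ has $g_{\ell k}(x)\le4\epsilon_\ell$, since Step 2 handles the arms in $\mathcal Y_\ell$ and (I2) handles the others. Now let $x'\in\mathcal Y_{\ell-1}$, with witness $x$ in Step 3. By (3), every arm $x''$ satisfies
$$Q_k(u(x''-x'))\le Q_{\ell k}(u(x''-x))-Q_{(\ell-1)k}(u(x'-x))\le8\epsilon_\ell .$$
Thus $g_k\le8\epsilon_{\ell+1}$ on $\mathcal Y_\ell$ for $0\le\ell<j$. The same holds for $\ell=j$, because $\epsilon_{j+1}=D$ and $g_k\le 2D$.

By Lemma 1, stage $\ell$ lasts at most $H/\epsilon_\ell^2$ rounds. Therefore
$$\sum_tg_k(x_t)\le8\sum_{\ell=1}^j\frac{H\epsilon_{\ell+1}}{\epsilon_\ell^2}+8T\epsilon_1=8(j+1)\frac{H\rho}{D}.\qquad\square$$

**Remark.** The rate in (iii) does not require knowing $j$, since the depth was used only for (I1). Start with $J=\lfloor(m-1)/k\rfloor$ stages, and restart with one stage fewer whenever the candidate set becomes empty. Each run obeys its own bound, and the run with $j$ stages is never abandoned. This costs at most a factor $J^2$ when $TD^2\ge H$. For smaller $T$ the bound is trivial.

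### 4.2 Proof of Theorem 2

The upper bound follows from Theorem 1 with $\delta=1/T$, because $H=O_m(d^2\log^2T)$.

For the lower bound, "constant" means depending only on $m$. Our arms and coefficient vectors will have norms bounded by a constant. Scaling them into the unit ball changes $g_k$ by a constant factor and only reduces the slopes in Lemma 2, so we suppress this scaling. By (2), it suffices to bound $\mathbb E\sum_t g_k(x_t)$ from below.

**Step 1: Indistinguishability.**

**Lemma 2.** *Consider logit instances on a finite arm set whose scores are affine in a parameter $z$. Suppose the slopes are at most $\beta$ in absolute value on a set $\mathcal Y$ of arms, and zero elsewhere. Let $F$ be a set of histories in which $\mathcal Y$ is pulled at most $n$ times, where $n\ge1$ and $4m\beta^2n\le1$. Then, for every learner:*

*(a) $|P_z(F)-P_0(F)|\le e|z|$ for $|z|\le1$;*

*(b) if two laws on $[-1,1]$ have the same first $K$ moments, the averages of $P_z(F)$ under them differ by at most $2e\,2^{-K}$.*

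*Proof.* The probability $P_z(F)$ is a finite sum, over histories, of products of action and reward probabilities. Extend it to complex $z$ with $|z|\le2$. Each score then has the form $a+\mathrm ib$ with $|b|\le2\beta\le1$. The moduli of its two Bernoulli probabilities sum to
$$\frac{1+e^a}{|1+e^{a+\mathrm ib}|}\le\frac1{\cos(b/2)}\le e^{b^2},$$
and the sum is $1$ outside $\mathcal Y$. Normalizing these moduli defines an ordinary bandit. Each history in $F$ has modulus at most $e^{4m\beta^2n}\le e$ times its probability in that bandit.

So $P_z(F)$ is analytic and bounded by $e$ on the disc. By Cauchy's estimate, its $r$-th Taylor coefficient has modulus at most $e2^{-r}$. Both claims follow by summing the tail. $\square$

This already settles the case $\alpha=1/2$. Take $\mathcal X=\{\pm1\}^d/\sqrt d$ and $\theta_1=\dots=\theta_m=\varepsilon\zeta/\sqrt d$, where $\zeta$ is uniform on $\{\pm1\}^d$ and $\varepsilon=d/(8e\sqrt{mT})$. The depth is $m-1$. Apply Lemma 2(a) with $n=T$, $\beta=(4mT)^{-1/2}$ and $z=\pm1/(4e)$. Flipping one entry of $\zeta$ changes any probability by at most $1/2$. So each sign of $x_t$ is wrong with probability at least $1/4$. A wrong sign adds $2\varepsilon/d$ to $g_k(x_t)$, which gives $\mathbb E\sum_tg_k(x_t)\ge T\varepsilon/2=\Omega(d\sqrt{T/m})$.

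From now on assume (1), and put $j=\lfloor s/k\rfloor$.

**Step 2: Two ladders in dimension $d$.**

**Lemma 3.** *There are disjoint nonempty sets $C,A_1,\dots,A_j,B_1,\dots,B_j\subset[m]$, each of size at most $k$, and a subspace $W\subseteq\mathbb R^m$ of dimension at most $d$, with the following properties. Put $A_0=B_0=C$, $\bar A=\bigcup_{r=0}^jA_r$ and $\bar B=\bigcup_{r=0}^jB_r$. Then $|\bar A|,|\bar B|\ge s+1$, and:*

*(a) For $0\le r<j$ there is $p_r\in W$ that is negative on $B_r$, zero on $\bar B\setminus B_r$ and positive outside $\bar B$. There is $q_r\in W$ with the same pattern for $A_r$ and $\bar A$. Moreover $p_0=q_0$ on $C$.*

*(b) For $1\le r<j$, neither $p_r$ nor $q_r$ lies in $\operatorname{span}\{p_i,q_i:i<r\}$.*

*(c) There are $z_1,\dots,z_N\in W$ with sum zero and $Q_k(z_i)>0$ for all $i$. Some $z_i$ is negative on $B_j$, and some $z_i$ is negative on $A_j$.*

*Proof.* Condition (1) gives $(d+1)k\ge m\ge(2j-1)k+2$, so $d\ge2j-1$. Give $k$ indices to $C$ and to each $A_r$ and $B_r$ with $1\le r<j$. The number $m'$ of remaining indices satisfies
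$$2(s+1-jk)\le m'\le(d+2-2j)k,\qquad\text{where } 1\le s+1-jk\le k .$$
If $m'\le2k$, split them as evenly as possible into $A_j$ and $B_j$. Otherwise give $k$ to each, and cut the rest into as few further blocks of size at most $k$ as possible. There are at most $d-2j$ of these. In either case $|\bar A|,|\bar B|\ge s+1$. All vectors below are constant on blocks, and $v^G$ denotes the value on block $G$.

*Case $d\ge2j$.* There are $n\le d+1$ blocks. Let $W=\{v:\sum_Gv^G=0\}$ and
$$p_r=-e_{B_r}+\frac{e_{[m]\setminus\bar B}}{n-j-1}.$$
Define $q_r$ by exchanging $A$ and $B$. This gives (a). The functional $v^{B_j}-v^{B_r}$ vanishes on $p_i$ and $q_i$ for $i<r$, and equals $1$ on $p_r$. Together with its mirror image, this gives (b). The vectors $\mathbf 1-ne_G$, one for each block, give (c).

*Case $d=2j-1$.* Now $j\ge2$, there are $2j+1$ blocks, and $|A_j|+|B_j|\le k$. For $1\le r<j$ put
$$\phi(A_j)=-2,\quad\phi(B_r)=-1,\quad\phi(C)=0,\quad\phi(A_r)=1,\quad\phi(B_j)=2 .$$
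Let $W=\{v:\sum_Gv^G=\sum_G\phi(G)v^G=0\}$, which has dimension $2j-1$. With $\bar e=\frac1{j-1}\sum_{r=1}^{j-1}e_{A_r}$, set
$$p_0=-e_C+\tfrac23\bar e+\tfrac13e_{A_j},\qquad p_r=-e_{B_r}+\tfrac13\bar e+\tfrac23e_{A_j}\quad(1\le r<j).$$
Define $q_r$ by exchanging $A$ and $B$. These vectors lie in $W$ and satisfy (a). The functional
$$v^{A_j}+v^{B_j}-v^C-2(j-1)(v^{A_r}+v^{B_r})$$
vanishes on $p_i$ and $q_i$ for $i<r$, and equals $2(j-1)$ on $p_r$ and $q_r$. This gives (b).

For each of the $2j-1$ blocks $G\notin\{A_j,B_j\}$, let
$$v_G=-e_G+\tfrac{2-\phi(G)}4e_{A_j}+\tfrac{2+\phi(G)}4e_{B_j}\in W .$$
The vector $z_\star=-\sum_Gv_G$ equals $-(2j-1)/2$ on $A_j\cup B_j$ and $1$ elsewhere. Each $v_G+z_\star/(4j)$ is positive outside $G$. These vectors and $\frac{2j+1}{4j}z_\star$ sum to zero, which gives (c). $\square$

For each $m$ this construction has finitely many outcomes, so quantities derived from it are constants. Define the two ladders
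$$a_\ell=\sum_{r<\ell}p_r,\qquad b_\ell=q_0-p_0+\sum_{r<\ell}q_r\qquad(0\le\ell\le j).$$
Then $a_0=0$, and $b_0$ is zero on $C$, positive on $\bar B\setminus C$ and negative on $\bar A\setminus C$.

We close each ladder with a small cycle. Let $z$ be a vector from (c) that is negative on $B_j$. For a small constant $\eta>0$, the point $a_j+\eta z$ is negative on all of $\bar B$. For a sufficiently small constant $\eta'>0$, so is every point of
$$\mathcal Z_a=\{a_j+\eta z+\eta'(z_1+\dots+z_i):1\le i\le N\}.$$
Define $\mathcal Z_b$ in the same way near $b_j$, strictly below $b_0$ on $\bar A$. Call $\{a_0,\dots,a_j\}\cup\mathcal Z_a$ the *$a$-side*, and define the *$b$-side* likewise. The sign patterns give the following facts.

- (S1) Every $v\in\{a_j,b_j\}\cup\mathcal Z_a\cup\mathcal Z_b$ has a successor $v'\in\mathcal Z_a\cup\mathcal Z_b$ with $Q_k(v'-v)>0$.
- (S2) On $\bar B$ we have $a_0\le b_0$, and every other point of the $a$-side is strictly below $b_0$.
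- (S3) Every point of the $b$-side other than $b_0$ is at most $b_0$ on $\bar A$, and strictly below it on $C$.

The mirror images of (S2) and (S3) also hold.

**Step 3: One instance for each rung.**

Fix an integer $h\ge1$ with $(2j+2)h^2\le T$, and a small constant $\varepsilon_*>0$. For $0\le\ell\le j+1$ put
$$\varrho=\Big(\frac{T}{(2j+2)h^2}\Big)^{\alpha_j},\qquad n_\ell=h^2\varrho^{\,2-2^{\ell-j}},\qquad\varepsilon_\ell=\frac{\varepsilon_*h}{\sqrt{n_\ell}} .$$
Then $T/(2j+2)=n_0\ge\dots\ge n_{j+1}=h^2$, so $\varepsilon_\ell\le\varepsilon_*$. Moreover
$$n_\ell\,\varepsilon_{\ell+1}=\varepsilon_*h^2\varrho\qquad(0\le\ell\le j).\tag{5}$$

The arms will form $2j+1$ groups. Each level $\ell<j$ has two groups, attached to $a_\ell$ and $b_\ell$. The *top group*, at level $j$, contains all remaining arms. A group at level $\ell$ is *overplayed* if it is pulled more than $n_\ell$ times. Let $F_{\mathcal G}$ be the event that $\mathcal G$ is overplayed and no group of higher level is. Put $\omega=1/(6j+3)$.

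**Lemma 4.** *Let $\xi>0$. Suppose each group $\mathcal G$, at level $\ell$, has a prior on instances, with joint law $P_{\mathcal G}$ for the instance and the history, such that:*

*(P1) with probability at least $1-\omega$, the depth is at least $s$ and $g_k\ge\xi\varepsilon_{\ell+1}$ on $\mathcal G$;*

*(P2) $|P_{\mathcal G}(F_{\mathcal G})-P_{\rm top}(F_{\mathcal G})|\le\omega$.*

*Then some instance of depth at least $s$ has $\mathbb E\sum_tg_k(x_t)\ge\omega\xi\varepsilon_*h^2\varrho$.*

*Proof.* Since $(2j+1)n_0<T$, some group is always overplayed. Hence some $\mathcal G$ has $P_{\rm top}(F_{\mathcal G})\ge1/(2j+1)=3\omega$. Under $P_{\mathcal G}$, the event $F_{\mathcal G}$ and the event in (P1) occur together with probability at least $\omega$. On their intersection, $\sum_tg_k(x_t)\ge n_\ell\xi\varepsilon_{\ell+1}$. Apply (5) and average over the instances of depth at least $s$. $\square$

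It remains to construct the priors. We treat the groups attached to $a_\ell$, since those attached to $b_\ell$ are mirror images.

**Step 4: A lower bound for every $d$ satisfying (1).**

Take $h=\xi=1$. This is allowed because $T\ge d^2\ge\max(2,2j-1)^2\ge2j+2$. The arms are the points of the two sides, viewed in $W$, and the groups below the top are singletons. Every prior is a point mass.

For the top group let $u(x)=x$. By (S2) and (S3), $g_s(b_0)=0$. By (S1), property (P1) holds when $\varepsilon_*$ is small.

For $\mathcal G=\{a_\ell\}$, choose a linear functional $f$ on $W$ that vanishes on $\{a_r,b_r:r\le\ell\}$ and has $f(p_\ell)=1$. For $\ell\ge1$ it exists by Lemma 3(b), and for $\ell=0$ we take $f(v)=-v^C$. Let
$$u(x)=x+\varepsilon_{\ell+1}f(x)\,e_{\bar B}.$$
For small $\varepsilon_*$, the vector $u(a_{\ell+1}-a_\ell)=p_\ell+\varepsilon_{\ell+1}e_{\bar B}$ is at least $\varepsilon_{\ell+1}$ outside $B_\ell$. So $g_k(a_\ell)\ge\varepsilon_{\ell+1}$.

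The scores of $a_0$ and $b_0$ are unchanged, and so are all scores on $\bar A\setminus C$. The strict inequalities in (S2) and (S3) survive for small $\varepsilon_*$. Hence $g_s(b_0)=0$, and (P1) holds.

Only arms of higher level are perturbed. On $F_{\mathcal G}$ they are pulled at most $n=2jn_{\ell+1}$ times. Apply Lemma 2(a) with $\beta=(4mn)^{-1/2}$ and $z=\varepsilon_*\sqrt{8mj}\max_{\mathcal X}|f|$. This gives (P2) for small $\varepsilon_*$. Lemma 4 now yields
$$M_T\ge c_mT^{\alpha_j}.\tag{6}$$

**Step 5: The dependence on $d$.**

By (6), we may assume that $d$ exceeds a large constant. Put $h=\lfloor(d-m)/(2j)\rfloor-1$. Then $h=\Omega_m(d)$ and $(2j+2)h^2\le d^2\le T$.

Let $K$ be the least even integer with $2eh2^{-K}\le\omega$. By Lemma 1 of Cai and Low [2011] and Bernstein's bound for approximating $|z|$, there are laws $\nu_0,\nu_1$ on $[-1,1]$ with the same first $K$ moments and
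$$\int|z|\,d\nu_1-\int|z|\,d\nu_0\ge c/K,$$
where $c>0$ is absolute. Write these two integrals as $\tau+2\xi$ and $\tau-2\xi$. Then $1\ge\xi=\Omega_m(1/\log d)$.

For each of the $2j$ points $v\in\{a_\ell,b_\ell:1\le\ell\le j\}$, add to $W$ a separate summand $\mathbb R\oplus\mathbb R^h$. The total dimension is at most $d$. Replace $v$ by a *cluster* of arms indexed by $\sigma\in\{\pm1\}^h$. Such an arm has component $v$ in $W$, component $(1,\sigma/\sqrt h)$ in the summand of $v$, and zero elsewhere. For $v\in\{a_\ell,b_\ell\}$ and a hidden vector $\zeta_v\in[-1,1]^h$, give it the score
$$v+\varepsilon_\ell\,\chi_v(\sigma)\mathbf 1,\qquad\chi_v(\sigma)=\frac{\zeta_v^\top\sigma}{h}-\tau .$$
The other arms stay in $W$ and keep $u(x)=x$. These scores are linear in the arms, and the arms and coefficient vectors have constant norm. For $1\le\ell<j$ the groups at level $\ell$ are the two clusters. Note that $\max_\sigma\chi_v(\sigma)=\|\zeta_v\|_1/h-\tau$.

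Under the top prior, all entries of all $\zeta_v$ are independent with law $\nu_0$. For the group $\mathcal G$ attached to $a_\ell$, the entries of $\zeta_{a_{\ell+1}}$ have law $\nu_1$ instead. By Hoeffding's inequality, the following holds with probability at least $1-2je^{-2h\xi^2}\ge1-\omega$: every cluster drawn from $\nu_0$ has $\max\chi_v\le0$, and the cluster drawn from $\nu_1$, if there is one, has $\max\chi_v\ge\xi$.

On this event, no score exceeds its value in the unperturbed instance $u(x)=x$, except in the cluster of $a_{\ell+1}$. There the increase is at most $\varepsilon_*$. So $g_s(b_0)=0$ by (S2) and (S3). Under the top prior no score increases, and (S1) gives the gap required in (P1). Under the prior of $\mathcal G$, let $x'$ be the best arm in the cluster of $a_{\ell+1}$. Every $x\in\mathcal G$ satisfies
$$u(x'-x)\ge p_\ell+\xi\varepsilon_{\ell+1}\mathbf 1 .$$
Since $Q_k(p_\ell)\ge0$, property (P1) follows.

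For (P2), change the laws of the $h$ entries of $\zeta_{a_{\ell+1}}$ one at a time, conditioning on all other hidden entries. One entry affects only its own cluster, with slope $\varepsilon_{\ell+1}/h=\varepsilon_*/\sqrt{n_{\ell+1}}$. On $F_{\mathcal G}$ that cluster is pulled at most $n_{\ell+1}$ times. If $4m\varepsilon_*^2\le1$, Lemma 2(b) bounds the total change in the probability of $F_{\mathcal G}$ by $2eh2^{-K}\le\omega$.

Lemma 4 therefore gives
$$M_T=\Omega_m(\xi h^2\varrho)=\Omega_m\big(d^{2-2\alpha_j}T^{\alpha_j}/\log d\big).\qquad\square$$

## 5 Conclusion and Future Work

We determined the cost of making Pareto regret robust to the removal of $k$ objectives, for the logit model with a fixed number of objectives. The rate remains $d\sqrt T$ outside region (1). Inside it, each further $k$ units of depth are worth exactly one extra batch in the batched-bandit exponent.

Our lower bounds do not track the dependence on $m$, and we have not optimized the dependence on $\kappa$ or the running time. The hard arm sets are finite, and it is open whether convex arm sets give the same exponents.
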